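# The Complexity of DC-Switching on Every Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Linear DC model, an optimal line switching can be found by solving one linear program for each of the $C(G)$ connected spanning subgraphs of the network graph $G$. We show that on *every* connected graph this method is optimal, up to polynomial factors and a constant factor in the exponent. The result covers maximum switching flow and optimal transmission switching. It assumes a non-uniform Exponential Time Hypothesis, and it takes the electrical data to be part of the input, written in binary. Its basis is an unconditional reduction that encodes Subset Sum with $\Omega(\log C(G))$ items in any given connected graph. Under the same hypothesis, both problems are therefore polynomial on a class of connected graphs exactly when $C(G)$ is polynomially bounded on that class. For 2-connected graphs we also prove lower bounds for feasibility with fixed injections and a limit on the number of switched lines.

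## 1 Introduction

We study three problems of line switching in the Linear DC model: deciding whether the demand can be met (FEAS), serving as much load as possible (MSF), and serving the demand at least cost (OTS).

Lehmann, Grastien and Van Hentenryck [LGV14] asked whether the special shape of real grids makes these problems tractable. They proved NP-hardness for cacti and planar graphs of maximum degree 3 and, in the case of MSF and OTS, for 2-level tree networks. Kocuk et al. [KJD+16] independently proved NP-hardness for series-parallel graphs. Further hardness results appear in [GRW+18, WB18], and [GRW+18] also gives algorithms for special graphs. Feasibility with a limit on the number of switched lines is NP-complete as well [BM07].

Each of these reductions builds its own graph, whereas the graph of an operator is given. Some other property of that graph, such as high connectivity, large girth, or a property not yet identified, might still allow a much faster exact algorithm. We show that, under a standard type of complexity assumption, no such property exists.

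Let $C(G)$ be the number of connected spanning subgraphs of $G$. Enumeration solves all three problems in time $C(G)\cdot\mathrm{poly}$. Our main result, Theorem 1, is a polynomial-time reduction that receives an arbitrary connected graph $G$ and a Subset Sum instance with at most $10^{-6}\log C(G)$ items. It returns an equivalent MSF or OTS instance whose graph is exactly $G$. This makes precise the observation of [LGV14] that cycles are the source of the difficulty. The model for a lower bound that applies to every graph is Marx's theorem on constraint satisfaction and treewidth [Mar10], although our parameter and proof are different.

A common way to make switching manageable is to allow only $s$ lines to be switched [FOF08]. Theorem 2 and Corollary 2 treat this restriction on 2-connected graphs. If the number $k$ of independent cycles is large and proportional to the number of lines, and $s\le k/20$, then trying all sets of at most $s$ lines is optimal in the same sense.

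Table 1 summarizes the results for graphs with $n$ buses and $m$ lines. Polynomial factors are omitted, and the lower bounds assume hypothesis (H) of Section 2.3.

| problem | graph structure | upper bound | lower bound | reference |
|---|---|---|---|---|
| MSF, OTS | any connected graph | $C(G)$ | $C(G)^{\Omega(1)}$ | Corollary 1 |
| MSF, OTS | grid, ladder, wheel, chain of triangles | $2^{O(n)}$ | $2^{\Omega(n)}$ | Corollary 1 |
| MSF, OTS | any cactus with $k$ cycles, each of length $L$ | $(L+1)^k$ | $L^{\Omega(k)}$ | Corollary 1 |
| MSF, OTS | complete graph | $2^{O(n^2)}$ | $2^{\Omega(n^2)}$ | Corollary 1 |
| FEAS, fixed injections | any 2-connected graph, $k\ge2000$ | $C(G)$ | $2^{\Omega(k)}$ | Corollary 2 |
| the same, at most $s\le k/20$ switched lines | any 2-connected graph, $k\ge2000$ | $(em/s)^s$ | $(k/s)^{\Omega(s)}$ | Corollary 2 |

*Table 1: Overview of the results.*

The difficulty is to use a constant fraction of the freedom in $G$ while preventing a solution from switching off the lines that carry the encoding. Section 4 does this with a large background flow. It builds on a device from the choice network of [LGV14], also used in [KJD+16, WB18]: a bus whose lines must all be congested. Sections 5–7 treat the three reasons why $C(G)$ can be large, namely long chains, many blocks, and large blocks.

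The results are worst-case statements about topology. The reductions choose all electrical data and use many generators and loads. The numbers have polynomially many bits but exponential range. We make no claim for small integer data or prescribed susceptances, and we have not optimized the constants.

## 2 Definitions

This section fixes the model, the problems and the complexity hypothesis.

### 2.1 Networks and Power Flows

A *network* consists of a simple connected graph $G=(V,E)$ with $n$ buses and $m$ lines, together with rational data written in binary. A line $e$ has a susceptance $b_e>0$ and a capacity $c_e>0$. A bus $v$ has demand bounds $0\le\underline d_v\le\overline d_v$, a maximum generation $\overline g_v\ge0$, and a nonnegative generation cost.

**Definition 1.** A *feasible solution* consists of a set $S\subseteq E$ of switched-off lines, phase angles $\theta$, generations $g_v\in[0,\overline g_v]$ and loads $d_v\in[\underline d_v,\overline d_v]$. Its flow is zero on $S$ and obeys the *power law* $f_{uv}=b_{uv}(\theta_u-\theta_v)$ on all other lines. We require that $|f_e|\le c_e$ on every line, and that the net outflow of every bus $v$ equals its *injection* $p_v:=g_v-d_v$.

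### 2.2 The Switching Problems

FEAS asks whether a feasible solution exists. Given a threshold, MSF asks for a feasible solution whose total load is at least the threshold, and OTS asks for one whose generation cost is at most the threshold. These are the problems of [LGV14].

The *cyclomatic number* of $G$ is $k=k(G):=m-n+1$. Every superset of a spanning tree is connected, so $k\le\log C(G)\le m$. Logarithms have base 2.

### 2.3 Conventions

A *Subset Sum* instance consists of positive integer items $a_1,\dots,a_N$, with $N\ge1$, and an integer target $0\le W\le A:=\sum_i a_i$. It is *solvable* if some subset of the items sums to $W$. The textbook reduction maps a 3-CNF formula with $\mu$ clauses to an instance with $O(\mu)$ items.

The Exponential Time Hypothesis (ETH) rules out time $2^{o(\mu)}$ for such formulas [IPZ01]. A statement about each individual graph needs the following non-uniform version.

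**(H)** There is a $\delta>0$ such that, for all sufficiently large $\mu$, every Boolean circuit deciding satisfiability of 3-CNF formulas with $\mu$ clauses has size at least $2^{\delta\mu}$.

Only the corollaries use (H). We write $\mathbf 1_v$ for the unit vector of bus $v$, and $L_H$ for the Laplacian of a subgraph $H$, so that $(L_H\varphi)_v=\sum_{uv\in H}b_{uv}(\varphi_v-\varphi_u)$. Unspecified bus data are $0$, and unspecified susceptances are $1$.

## 3 A Common Form of the Switching Problems

In this section we introduce one problem that reduces to both MSF and OTS, and we show that it suffices to work on a subgraph. We begin with two tools for controlling errors.

**Lemma 1.** *There is a polynomial $P$ such that the following holds for every rational system of linear equations and inequalities of encoding length at most $\sigma$. If the system is feasible, it has a solution whose entries are at most $2^{P(\sigma)}$ in absolute value. If some point violates each constraint by at most $\eta:=2^{-P(\sigma)}$, then the system is feasible.*

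*Proof.* A feasible system has a solution of polynomial size. An infeasible system $Mx\le u$ has a certificate $\lambda\ge0$ of polynomial size with $\lambda^TM=0$ and $\lambda^Tu=-1$ [Sch86, Chapter 10]. This certificate excludes violations of at most $\eta$ whenever $\eta\|\lambda\|_1<1$. ∎

**Lemma 2.** *Let $f$ be any flow on the switched-on lines. Let $\theta$ satisfy $\sum_{uv}|f_{uv}-b_{uv}(\theta_u-\theta_v)|\le\varepsilon/2$, where the sum runs over those lines. Then some flow obeys the power law, has the same injections as $f$, and differs from $f$ by at most $\varepsilon$ on each line.*

*Proof.* Put $\Delta_{uv}:=f_{uv}-b_{uv}(\theta_u-\theta_v)$. For each switched-on line $uv$, take the power-law flow with injection $\Delta_{uv}(\mathbf 1_u-\mathbf 1_v)$. It is acyclic, so it carries at most $|\Delta_{uv}|$ on any line. Adding all these flows to the flow induced by $\theta$ gives the result. ∎

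**Definition 2.** In the *output problem*, every bus has one of three types:

- a *generator*, with $p_v\in[0,\overline g_v]$;
- a *load*, with $p_v\in[-\overline d_v,-\underline d_v]$;
- an *unrestricted* bus, with arbitrary $p_v$.

The *output* is the total injection of the generators. Given a threshold $\tau$, we ask for a *witness*, that is, a feasible solution with output at least $\tau$.

**Lemma 3.** *An instance of the output problem on a subgraph of $G$ can be extended in polynomial time to an equivalent instance on $G$. The extension preserves the bus data and the least number of switched-off lines in a witness. It can in turn be transformed into an equivalent MSF instance on $G$, and into an equivalent OTS instance on $G$ with fixed demands and costs in $\{0,1\}$.*

*Proof.* For each set $S$ of old lines, the witnesses with that set form a linear system. Apply Lemma 1 with a common bound $\sigma$ for these systems, and put $\varepsilon:=\eta/m$. Raise all old capacities by $\varepsilon$. New buses get injection $0$. New lines get capacity $\varepsilon$ and susceptance $\varepsilon/(4m2^{P(\sigma)})$.

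A witness for the new instance restricts to a point that violates an old system by at most $m\varepsilon=\eta$, so that system is feasible. Conversely, take an old witness with angles bounded by $2^{P(\sigma)}$. Give the new buses angle $0$, and leave the new lines on with flow $0$. Lemma 2 turns this into a new witness with the same $S$.

Now let $\Omega$ be the sum of all capacities. For MSF, give each unrestricted bus maximum generation $\Omega$ and demand range $[0,2\Omega]$. It can then realize any injection in $[-\Omega,\Omega]$ while generating $\Omega$. Total load equals total generation, so the maximum load is the maximum output plus $\Omega$ for each unrestricted bus.

For OTS we follow [LGV14, Lemma 2]. Generators get cost $0$. A load gets fixed demand $\overline d_v$ and a generator of size $\overline d_v-\underline d_v$ and cost $1$. An unrestricted bus gets fixed demand $\Omega$ and a generator of size $2\Omega$ and cost $1$. The cost is then the total demand minus the output. ∎

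We say that we can *encode $N$ items in $G$* if a polynomial-time algorithm maps $G$ and any Subset Sum instance with at most $N$ items to an equivalent instance of the output problem on a subgraph of $G$.

## 4 Choice Systems

This section shows that switching can simulate an idealized network. In it, a base cannot be switched at all, and each of several paths transfers an amount selected from a list.

**Definition 3.** A *choice system* in $G$ consists of:

- a connected subgraph $H$, the *base*, with susceptances;
- disjoint sets $\Pi,F\subseteq V(H)$ of *pinned* and *flexible* buses, each an independent set of $H$;
- one or more *choice paths* $P_i$, where $P_i$ has $\ell_i$ lines and runs between distinct buses $x_i,x_i'\in V(H)\setminus\Pi$;
- sets $Y_i\subset\mathbb Q$ with $2\le|Y_i|\le\ell_i+1$;
- a vector $q\in\mathbb Q^{V(H)}$ that vanishes on $\Pi\cup F$.

The lines and inner buses of a choice path belong neither to $H$ nor to another choice path. A *solution* is a selection $y_i\in Y_i$ together with a vector $\varphi\in\mathbb R^{V(H)}$ such that

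$$b_{uv}(\varphi_u-\varphi_v)=0\qquad\text{for all lines }uv\in H\text{ with }u\in\Pi,\tag{1}$$

$$\Big(L_H\varphi+\sum_i y_i(\mathbf 1_{x_i}-\mathbf 1_{x_i'})\Big)_v=q_v\qquad\text{for all }v\in V(H)\setminus F.\tag{2}$$

A *height function* is an injection $h:V(H)\to\{1,\dots,n\}$ under which the flexible buses are lowest and the pinned buses are highest. Given $h$, we may assume $h(x_i)>h(x_i')$, because reversing $P_i$ and negating $Y_i$ gives an equivalent system.

**Lemma 4.** *From a choice system and a height function with $h(x_i)>h(x_i')$ for all $i$, one can construct in polynomial time an instance of the output problem on $H\cup\bigcup_iP_i$ with the following property. For every $s$, it has a witness with at most $s$ switched-off lines if and only if the system has a solution with $y_i\ne\max Y_i$ for at most $s$ indices.*

*Proof.* Put $y_{i0}:=\max Y_i$. List the other elements of $Y_i$ as $y_{i1},\dots,y_{i\ell_i}$, with repetitions if needed.

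For each fixed selection, (1)–(2) is a linear system in $\varphi$. Lemma 1 gives a common tolerance $\eta\le1$ for these systems. Put $\varepsilon:=\eta/m$. The lemma also gives a number $K$ of polynomial size such that each feasible system has a solution in which the entries of $\varphi$, the terms $b_{uv}(\varphi_u-\varphi_v)$, and the left side of (2) at the flexible buses are all at most $K$ in absolute value. We also require $K\ge|q_v|$ and $K\ge2|y_{ij}|$.

Let $\Lambda$ be a large integer. Every condition on $\Lambda$ below is a lower bound of polynomial bit length.

Direct each base line $uv$ so that $h(u)>h(v)$, and put
$$\Phi_{uv}:=\Lambda\, b_{uv}\,(h(u)-h(v)).$$
The line gets capacity $\Phi_{uv}+\varepsilon$ if $u\in\Pi$, and $\Phi_{uv}+K+1$ otherwise. Each line of $P_i$ gets capacity $K+1$ and susceptance
$$\beta_i:=\frac{\sum_{j=1}^{\ell_i}(y_{i0}-y_{ij})}{\Lambda\,(h(x_i)-h(x_i'))}>0.$$

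Consider the flow that equals $\Phi$ on $H$ and $-y_{ij}$ on the $j$-th line of $P_i$. Let $p^*$ be its injection vector plus $q$. The bus types are as follows.

- A bus $v\notin F$ with $p_v^*>0$ is a generator of size $p_v^*$.
- Any other bus $v\notin F$ is a load with fixed demand $-p_v^*$.
- A bus $v\in F$ is a load with injection range $[p_v^*-K,\,p_v^*+K]$.

The last range is negative for large $\Lambda$, since all base lines at a flexible bus enter it. The threshold $\tau$ is the total size of the generators. Thus a witness is a feasible solution with $p=p^*$ outside $F$.

**Case 1: a solution yields a witness.** Take a solution $(y,\varphi)$ bounded by $K$ as above. Whenever $y_i\ne y_{i0}$, switch off one line $j$ of $P_i$ with $y_{ij}=y_i$. Send $\Phi_{uv}+b_{uv}(\varphi_u-\varphi_v)$ on each base line, and $y_i-y_{ij}$ on the $j$-th line of $P_i$. This flow vanishes on the switched-off lines. By (2) it has the required injections, and by (1) and the choice of $K$ it leaves slack at least $\varepsilon$ on every line.

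Put $\theta:=\Lambda h+\varphi$ on $H$. Extend $\theta$ along each $P_i$ so that the power law holds on all its lines but one, where the exception is the switched-off line if there is one. If all of $P_i$ is on, the error on the exceptional line is $\beta_i|\varphi_{x_i}-\varphi_{x_i'}|\le2K\beta_i$. For large $\Lambda$ these errors sum to at most $\varepsilon/2$, and Lemma 2 gives a witness.

**Case 2: a witness yields a solution.** By conservation at the inner buses of $P_i$, there is a number $\tilde y_i$ such that the $j$-th line carries $\tilde y_i-y_{ij}$ for every $j$. The capacities give $|\tilde y_i|\le2(K+1)$.

On base lines put $\Delta:=f-\Phi$, so that $\Delta_e\le K+1$. On $V(H)$, the flow $\Delta$ has injection vector
$$q+(p-p^*)-\sum_i\tilde y_i(\mathbf 1_{x_i}-\mathbf 1_{x_i'}).\tag{3}$$
Fix a base line $e=uv$, and let $U:=\{w\in V(H):h(w)\ge h(u)\}$. All base lines across this cut are directed out of $U$, and $e$ is one of them. Summing (3) over $U$, and using the upper bounds on the other lines of the cut, gives
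$$|\Delta_e|\le K':=(n+3m)(K+1).$$
For large $\Lambda$ we have $\Phi_e>K'$. Hence $f_e>0$, and *every base line is on*.

Put $\varphi:=\theta-\Lambda h$. Then $\Delta_{uv}=b_{uv}(\varphi_u-\varphi_v)$ on $H$. Since $H$ is connected, any two entries of $\varphi$ differ by at most $nK'/\min_{e\in H}b_e$.

If line $j$ of $P_i$ is off, then $\tilde y_i=y_{ij}$, and we select $y_i:=y_{ij}$. If all of $P_i$ is on, we select $y_i:=y_{i0}$. In that case, summing the power law along $P_i$ gives
$$\ell_i(\tilde y_i-y_{i0})=\beta_i(\varphi_{x_i}-\varphi_{x_i'}),$$
so $|\tilde y_i-y_i|\le\varepsilon$ for large $\Lambda$. By (3), equation (2) holds up to an error of $m\varepsilon=\eta$.

At a pinned bus all lines are outgoing. Their values $\Delta_e$ are at most $\varepsilon$ and sum to zero, so (1) also holds up to an error of $\eta$. By Lemma 1, the selection $y$ has an exact solution. Finally, $y_i\ne y_{i0}$ occurs only if $P_i$ contains a switched-off line. ∎

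## 5 Networks with Long Chains

In this section we encode items in the position at which a long path is cut.

Let $T$ be a tree in $G$, possibly a single bus. An *ear* is a path or cycle with at least three lines that starts and ends in $T$ and has all its inner buses outside $T$.

**Lemma 5.** *Given ears of lengths $L_i$ with pairwise disjoint sets of inner buses, we can encode $\sum_i\lfloor\log(L_i-1)\rfloor$ items in $G$.*

*Proof.* Assign at most $\lfloor\log(L_i-1)\rfloor$ items to ear $i$, and drop the ears that receive none. Let $Y_i$ be the set of subset sums of the items of ear $i$. Then $2\le|Y_i|\le L_i-1$.

Let the ear begin with the buses $t_i,l_i,w_i$, where $t_i\in T$. The base consists of $T$ and the lines $t_il_i$ and $l_iw_i$. The bus $l_i$ is pinned and $w_i$ is flexible. The remaining $L_i-2$ lines form a choice path from $w_i$ to $T$. Put $q=-W$ at one bus of $T$ and $q=0$ elsewhere.

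By (1), the lines at $l_i$ carry nothing. Since $T$ is connected, (2) can be solved exactly when $\sum_iy_i=W$. Now apply Lemma 4. ∎

**Lemma 6.** *If $k\ge1$, we can encode $\log C(G)-5k$ items in $G$.*

*Proof.* Repeatedly delete buses of degree 1, which changes neither $k$ nor $C(G)$. Call the remaining buses of degree at least 3 *junctions*. If only a cycle remains, declare one of its buses a junction. The lines split into *chains* that start and end at junctions. The chains are the edges of a multigraph on the junctions, which has cyclomatic number $k$ and at most $3k$ edges.

Compute a spanning tree of this multigraph that minimizes the product of the chain lengths. It corresponds to a tree $T$ in $G$. Let $L_1,\dots,L_k$ be the lengths of the other chains.

Every spanning tree of $G$ arises by choosing a spanning tree of the multigraph and deleting one line from each other chain. So $G$ has at most $2^{3k}\prod_iL_i$ spanning trees. Each has $2^k$ supersets, and hence $C(G)\le2^{4k}\prod_iL_i$.

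The chains with $L_i\ge3$ are ears, and they satisfy $\lfloor\log(L_i-1)\rfloor\ge\log L_i-1$. For the others, $\log L_i-1\le0$. Lemma 5 therefore encodes at least $\sum_i(\log L_i-1)\ge\log C(G)-5k$ items. ∎

It remains to encode $\Omega(k)$ items in an arbitrary graph.

## 6 Networks with Many Blocks

This section encodes a number of items proportional to the number of blocks. The main case is a chain of triangles, which has too few ears for Lemma 5.

A *block* is a maximal 2-connected subgraph; bridges do not count as blocks. The cyclomatic numbers of the blocks sum to $k$. Fix a root bus $\rho$. The *top* of a block is its bus nearest to $\rho$. A block lies *below* a bus $v$ if every path from $\rho$ to the block meets $v$. A block is a *descendant* of $B$ if it lies below a non-top bus of $B$. This relation makes the blocks a rooted forest. Every bus is a non-top bus of at most one block.

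**Lemma 7.** *If $G$ has $r$ blocks, we can encode $r/12$ items in $G$.*

*Proof.* Let the forest have $\lambda$ leaves. Suppose first that $\lambda\ge r/12$. Let $T$ be the union of the paths from $\rho$ to the tops of the leaf blocks in a spanning tree. In each leaf block, a cycle through the top is an ear, so Lemma 5 applies.

Now suppose that $\lambda<r/12$. At least $r-2\lambda$ blocks have exactly one child, and they form at most $2\lambda$ maximal paths in the forest. These paths contain at least $(r-6\lambda)/3\ge r/6$ disjoint triples $(B_0,B,B')$ of consecutive blocks, listed from the top down. We use one triple per item. The block $B_0$ only keeps different gadgets bus-disjoint.

*The subgraph.* For a triple, let $u$ and $z'$ be the tops of $B$ and $B'$. Let $z$ and $v$ be the non-top buses of $B$ and $B'$ below which their respective children lie. Then $z$ and $z'$ coincide or are joined by a path of bridges.

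Choose a cycle of $B$ through $u$ and $z$. One of its two arcs has an inner bus $w$; call the other arc *direct*. In the same way, choose a cycle of $B'$ through $z'$ and $v$, a bus $w'$, and a direct arc. The two direct arcs and the path from $z$ to $z'$ form a $u$–$v$ path, the *spine*.

The component of $G-\{u,v\}$ containing $z$ meets no block other than $B$ and $B'$. For each triple, replace this component and its lines to $u$ and $v$ by the spine. Take a spanning tree $J$ of the resulting graph. The lines of the spines are bridges of that graph, so they belong to $J$. Our network consists of $J$ and the arcs through the buses $w$ and $w'$.

Two simplifications are harmless. First, a path of $\ell$ lines with susceptance $\ell b$ and capacity $c$, whose inner buses have degree 2 and injection $0$, acts as one line with susceptance $b$ and capacity $c$. Second, we give the bridges from $z$ to $z'$ a capacity exceeding the sum of all other capacities. They then impose no constraint, so we may identify $z$ with $z'$. Gadget $i$ thus consists of the triangles $uwz$ and $vw'z$.

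*The data.* Put
$$Q:=8(n+2)(A+1),\qquad D_i:=(2Q+1)a_i,\qquad \varepsilon:=\frac1{4N},\qquad \beta:=\frac4\varepsilon\sum_iD_i.$$

| line | susceptance | capacity |
|---|---|---|
| $zu$, $zv$ | $\beta$ | $Q+A+1$ |
| $wu$, $w'v$ | $1$ | $Q+\varepsilon$ |
| $wz$ | $(D_i-a_i)/Q$ | $D_i-a_i+\varepsilon$ |
| $w'z$ | $D_i/Q$ | $D_i+\varepsilon$ |
| lines of $J$ outside the spines | $1$ | $A+1$ |

The buses $u$ and $v$ have fixed demand $2Q$, and $z$ has fixed demand $D_i-2Q$. In gadget 1, the demand of $u$ is lowered by $W$. The bus $w$ is a generator of size $2D_i$, and $w'$ is unrestricted. The threshold is $\tau:=NQ+2QW$.

**Case 1: a solvable instance yields a witness.** Let $\sum_{i\in I}a_i=W$. In every gadget, send $Q$ along each of $zu$, $zv$, $wu$ and $w'v$. For $i\in I$, switch off $w'z$ and send $D_i-a_i$ along $wz$. For $i\notin I$, switch off $wz$ and send $D_i$ along $w'z$.

The bus $z$ of each gadget $i\in I$ now lacks $a_i$, and the bus $u$ of gadget 1 has a surplus of $W$. Route the surplus through $J$. This changes each flow by at most $A$, so every line keeps slack at least $\varepsilon$.

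Choose angles for which the power law holds on the tree formed by $J$ and the lines $wu$ and $w'v$. Then $\theta_w-\theta_z$ and $\theta_{w'}-\theta_z$ are within $2Q/\beta$ of $Q$. The error on the remaining switched-on line of gadget $i$ is therefore at most $2D_i/\beta$. Lemma 2 gives a feasible solution, and its output is $NQ+\sum_{i\in I}(D_i-a_i)=\tau$.

**Case 2: a witness yields a solvable instance.** The bus $u$ needs at least $2Q-A$, and its lines outside the gadget bring at most $n(A+1)$. Each of $f_{zu}$ and $f_{wu}$ is at most $Q+A+1$. Hence each is at least $Q-(n+2)(A+1)=7Q/8$. Both lines are therefore on, and since $\beta\ge16$,
$$\theta_w-\theta_z=f_{wu}-f_{zu}/\beta\ge 7Q/8-2Q/\beta\ge3Q/4.$$
The same argument at $v$ gives $\theta_{w'}-\theta_z\ge3Q/4$.

If both $wz$ and $w'z$ were on, they would bring at least $\frac34(2D_i-a_i)\ge3Qa_i$ to $z$. But $z$ can consume and pass on at most $D_i+2A+2<3Qa_i$. So at most one of these two lines is on.

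Let $I$ be the set of gadgets in which $wz$ is on. By the capacities, the buses $w$ and $w'$ inject at most $\sum_i(2Q+D_i+3\varepsilon)-\sum_{i\in I}a_i$ in total. The total demand is $\sum_i(2Q+D_i)-W$. Hence $\sum_{i\in I}a_i\le W+3/4$.

The output is at most $NQ+2Q\sum_{i\in I}a_i+2N\varepsilon$, and it is at least $\tau$. Hence $\sum_{i\in I}a_i\ge W-1/(4Q)$. By integrality, $\sum_{i\in I}a_i=W$. ∎

## 7 Networks with Large Blocks

In this section we show that one pinned bus can detect the state of $\Omega(k(B))$ lines of a block $B$. We then combine the equations of many blocks into a single equation.

We use two classical facts.

- A minimally 2-connected graph, meaning one that loses 2-connectivity when any line is deleted, has degree 2 at a third or more of its vertices [Dir67, Plu68].
- If a graph is 2-connected after adding the edge $xx'$, its vertices can be numbered injectively so that $x$ is highest, $x'$ is lowest, and every other vertex has a higher and a lower neighbour. Such an *st-numbering* can be found in polynomial time [LEC67, ET76].

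For each block $B$, fix a minimally 2-connected spanning subgraph $M_B$, found by deleting lines greedily.

**Lemma 8.** *Let $k(B)\ge30$, and let $Z$ be a set of eight buses of degree 2 in $M_B$. In polynomial time we can find distinct $l,w\in Z$, distinct neighbours $l^+,l^-$ of $l$ in $B$, a connected spanning subgraph $H_B$ of $B-l$ with susceptances, a vector $\psi_B$ on its buses, and a set $X_B$ of at least $k(B)/10$ lines of $B-l$ outside $H_B$, such that:*

1. *$L_{H_B}\psi_B$ is a positive multiple of $\mathbf 1_{l^+}-\mathbf 1_{l^-}$;*
2. *$\psi_B$ takes different values at the two ends of each line of $X_B$;*
3. *$\psi_B(v)\ne\psi_B(w)$ for all $v\ne w$.*

*Proof.* At most $k(B)$ lines of $B$ lie outside $M_B$. Let $l$ and $w$ be the two buses of $Z$ that meet the fewest of them. Together they meet at most $k(B)/2$ such lines, and we delete these. The resulting graph $B'$ is 2-connected, has $k(B')\ge k(B)/2$, and has degree 2 at $l$ and $w$.

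Let $l^+$ and $l^-$ be the neighbours of $l$ in $B'$. Take an st-numbering $\psi_B$ of $B'-l$ with $l^+$ highest and $l^-$ lowest. Direct each line from its higher to its lower end.

The *nodes* are $l^+$, $l^-$ and the $\nu$ other buses of degree at least 3 in $B'-l$. The lines split into directed paths between nodes, which we call *segments*. Since $B'-l$ has cyclomatic number $k(B')-1$, there are $\nu+k(B')$ segments.

Call a segment *good* if its tail has another outgoing segment and its head has another incoming segment. Each node prevents at most one segment from being good. So at least $k(B')-2$ segments are good.

Exactly one segment contains $w$, since $w$ is either an inner bus of a segment or one of $l^\pm$ with degree 1 in $B'-l$. Mark this segment. In addition, let every node mark one incoming and one outgoing segment, where these exist, independently and uniformly at random. A good segment not containing $w$ stays unmarked with probability at least $1/4$. The method of conditional expectations therefore finds a marking with at least
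$$(k(B')-3)/4\ge k(B)/10$$
unmarked segments.

Every line of a marked segment lies on a directed path from $l^+$ to $l^-$ that uses only marked segments. Send one unit along one such path for each of these lines, and call the total flow $f$. Put all these lines into $H_B$, with susceptances
$$b_{uv}:=f_{uv}/(\psi_B(u)-\psi_B(v))>0.$$

For an unmarked segment, put its last line into $X_B$ and its other lines into $H_B$. Reset $\psi_B$ at its inner buses to the value at its tail.

Now $\psi_B$ induces the flow $f$ on the marked segments and zero flow on the rest of $H_B$, which proves 1. The tail and head of a segment have different values, which proves 2. No unmarked segment contains $w$, which proves 3. ∎

Let $\omega(v)$ be the total cyclomatic number of the blocks below $v$. Call a block $B$ *large* if $k(B)\ge2000$. Call it *usable* if it is large and at least eight of its non-top buses $v$ have degree 2 in $M_B$ and satisfy $\omega(v)\le k(B)$.

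**Lemma 9.** *The large blocks that are not usable have total cyclomatic number at most $k/2$.*

*Proof.* Let $B$ be such a block. It is a simple graph, so it has at least $\sqrt{2k(B)}$ buses. Hence at least $\sqrt{2k(B)}/3-8$ of its non-top buses have $\omega(v)>k(B)$. Set aside one with the largest $\omega$. Since $k(B)\ge2000$, at least $\sqrt{k(B)}/4$ remain. Charge $k(B)$ to these in equal shares. A charged bus $v$ receives at most $4\sqrt{k(B)}\le4\sqrt{\omega(v)}$.

Each charged bus passes its charge to the blocks below it, in proportion to their cyclomatic numbers. Fix a block $B^*$, and let $v_1,v_2,\dots$ be the charged buses that it lies below, ordered towards the root. Then $\omega(v_1)>2000$. Moreover $\omega(v_{j+1})\ge2\omega(v_j)$, because of the bus set aside in the block that charged $v_j$. So $B^*$ receives at most
$$k(B^*)\sum_j\frac4{\sqrt{\omega(v_j)}}\le\frac{4\,k(B^*)}{\sqrt{2000}\,(1-2^{-1/2})}<\frac{k(B^*)}2.$$
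Summing over $B^*$ proves the lemma. ∎

**Lemma 10.** *If the usable blocks have total cyclomatic number $k'$, we can encode $k'/30$ items in $G$.*

*Proof.* Visit the blocks from the root down. A usable block that has not been discarded becomes *active*. Apply Lemma 8 to it, with eight buses that show it to be usable, and obtain $l_B,w_B,l_B^\pm,H_B,\psi_B$ and $X_B$. Discard all buses that $l_B$ or $w_B$ separates from $\rho$.

The blocks discarded in this step have total cyclomatic number at most $2k(B)$. Hence the active blocks have total cyclomatic number at least $k'/3$, and their sets $X_B$ contain at least $k'/30$ lines in total.

Let $H'$ be the remaining graph, with each active block $B$ replaced by $H_B$. It is connected. The base $H$ consists of $H'$ and the lines $l_Bl_B^+$ and $l_Bl_B^-$. The buses $l_B$ are pinned and the buses $w_B$ are flexible. All remaining lines at $l_B$ and $w_B$ belong to $B$, so both sets are independent.

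Define $\psi$ on $H'$ from the root down. Put $\psi(\rho):=1$, and keep $\psi$ constant across every line outside the active blocks. On an active block $B$ with top $t$, put
$$\psi(v):=\psi(t)\,\frac{\psi_B(v)-\psi_B(w_B)}{\psi_B(t)-\psi_B(w_B)}.$$
These numbers have polynomial size. By Lemma 8(3) and induction, $\psi$ vanishes exactly at the buses $w_B$. In particular $\psi(t)\ne0$. By Lemma 8(2), $\psi$ therefore separates the ends of every line of $X_B$.

Assign to item $i$ its own line $x_ix_i'$ from the sets $X_B$. This line is a choice path, with
$$Y_i:=\Big\{0,\ \frac{a_i}{\psi(x_i)-\psi(x_i')}\Big\}.$$
Finally put $q:=W\mathbf 1_\rho$.

Fix a selection $y$, and let $R:=q-\sum_iy_i(\mathbf 1_{x_i}-\mathbf 1_{x_i'})$. After the pinned buses are eliminated, (1)–(2) ask for a vector $\varphi$ and numbers $\xi_B$ such that
$$L_{H'}\varphi-\sum_B\xi_B\mathbf 1_{w_B}=R,\qquad \varphi(l_B^+)=\varphi(l_B^-)\ \text{ for all active }B.$$
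By linear algebra, these equations are solvable exactly when $\chi^TR=0$ for every vector $\chi$ that satisfies
$$\chi(w_B)=0\ \text{ for all active }B,\qquad L_{H'}\chi\in\operatorname{span}\{\mathbf 1_{l_B^+}-\mathbf 1_{l_B^-}:B\text{ active}\}.\tag{4}$$

We claim that these vectors are precisely the multiples of $\psi$. By Lemma 8(1), $\psi$ satisfies (4). Conversely, every vector of the span is the image under $L_{H'}$ of a function that is affine in $\psi_B$ on each active block and constant across all other lines. Indeed, Lemma 8(1) determines the slopes, and the constants can be matched from the root down.

The kernel of $L_{H'}$ consists of the constants, so every $\chi$ satisfying (4) has this form. Its value at the top of an active block and the condition $\chi(w_B)=0$ determine it on that block. Hence $\chi=\chi(\rho)\psi$, as claimed.

The selection $y$ therefore extends to a solution exactly when
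$$0=\psi^TR=W-\sum_{i:\,y_i\ne0}a_i.$$
Lemma 4 completes the proof. ∎

## 8 Arbitrary Networks

We now combine the three constructions.

**Theorem 1.** *Let $G$ be a connected graph.*

*(a) FEAS, MSF and OTS on $G$ can be solved in time $C(G)$ times a polynomial in the input length.*

*(b) There is a polynomial-time algorithm that maps $G$ and any Subset Sum instance with at most $10^{-6}\log C(G)$ items to an equivalent MSF instance whose graph is $G$. The same holds for OTS, even with fixed demands and costs in $\{0,1\}$.*

*Proof.* (a) We may assume that the switched-on lines form a connected spanning subgraph [KJD+16, Proposition 3.1]. Indeed, a line between two components can be switched on with zero flow after shifting the angles of one component.

To enumerate these subgraphs, decide the lines one at a time, and allow a deletion only if the graph stays connected. Every branch of this search ends in a different connected spanning subgraph. For each of them, the problem is a linear program.

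(b) If $\log C(G)\ge10k$, Lemma 6 encodes $\frac12\log C(G)$ items. Otherwise $k>\frac1{10}\log C(G)$. Let $r$ be the number of blocks, and let $k'$ be the total cyclomatic number of the usable blocks. By Lemma 9,
$$k\le2000\,r+k/2+k'.$$
Hence $r\ge k/8000$ or $k'\ge k/4$. In the first case Lemma 7 encodes $k/96000$ items. In the second case Lemma 10 encodes $k/120$ items. Both numbers exceed $10^{-6}\log C(G)$.

The algorithm does not need to know $C(G)$. It uses whichever construction has room for the most items, and then applies Lemma 3. ∎

**Corollary 1.** *Assume (H). There are constants $\gamma,d>0$ with the following property for every connected graph $G$ with $n\ge2$ buses. Any circuit that decides MSF, or OTS, for all instances on $G$ of at most $n^d$ bits has size at least $C(G)^\gamma/n^d$.*

*Consequently, for any class of connected graphs, each of the two problems has a polynomial-time algorithm on the class if and only if $C(G)\le n^{O(1)}$ throughout the class.*

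*Proof.* Fix $G$. Theorem 1(b) reduces 3-SAT with $\mu=\Theta(\log C(G))$ clauses to the problem on $G$. Since $\mu=O(n^2)$, the reduction is computed by a circuit of size $n^{O(1)}$, with an absolute exponent. Composing the two circuits and applying (H) gives the bound. If $\mu$ is too small for (H) to apply, then $C(G)$ is bounded, and the claim holds for large $d$.

A polynomial-time algorithm for a class gives polynomial-size circuits for each of its graphs, so $C(G)\le n^{O(1)}$ on the class. The converse is Theorem 1(a). ∎

For explicit classes the non-uniform hypothesis is unnecessary. Suppose that, for each $N$, a member with $\log C(G)=\Theta(N)$ can be constructed in time polynomial in $N$. Then Theorem 1(b) shows that MSF and OTS are NP-hard on the class, and the ordinary ETH excludes time $C(G)^{o(1)}\cdot\mathrm{poly}$. For example, ETH excludes time $2^{o(n)}\cdot\mathrm{poly}$ on square grids, on ladders and on chains of triangles, although all of these have small separators.

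## 9 Two-Connected Networks

This section shows that, within a single block, hardness needs neither an objective nor any freedom in the dispatch. It also survives a limit on the number of switched lines.

A network has *fixed injections* if all demands are fixed and their sum equals the total maximum generation.

**Theorem 2.** *Let $G$ be 2-connected with $k\ge2000$. Given a Subset Sum instance with at most $k/10$ items, one can construct in polynomial time a network on $G$ with fixed injections and the following property. For every $s$, the network has a feasible solution with at most $s$ switched-off lines if and only if some set of at most $s$ items sums to $W$.*

*Proof.* The graph has at least $\sqrt{4000}$ buses, so $M_G$ has at least eight buses of degree 2. Apply Lemma 8, and write $\psi:=\psi_G$. The base consists of $H_G$ and the lines $ll^+$ and $ll^-$. Put $\Pi:=\{l\}$ and $F:=\emptyset$. Choose a height function that orders the buses other than $l$ by $\psi$, breaking ties arbitrarily.

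Assign to item $i$ its own line $x_ix_i'\in X_G$, oriented so that $\psi(x_i)>\psi(x_i')$. Put
$$Y_i:=\Big\{0,\ \frac{a_i}{\psi(x_i)-\psi(x_i')}\Big\},\qquad q:=\frac{A-W}{\psi(l^+)-\psi(l^-)}\,(\mathbf 1_{l^+}-\mathbf 1_{l^-}).$$

Define $R$ as in the proof of Lemma 10. A selection extends to a solution exactly when $R$ is orthogonal to every $\chi$ for which $L_{H_G}\chi$ is a multiple of $\mathbf 1_{l^+}-\mathbf 1_{l^-}$. These vectors are spanned by $\psi$ and the constants. The entries of $R$ sum to zero, so the only condition is $\psi^TR=0$. It says that $\sum_{i:\,y_i=0}a_i=W$.

Here $y_i=0$ is the same as $y_i\ne\max Y_i$. Lemma 4 and the extension in Lemma 3 therefore give the claimed equivalence for witnesses. Since $F=\emptyset$ and $\sum_vp_v^*=\sum_vq_v=0$, the network has fixed injections. Every feasible solution is thus a witness. ∎

**Corollary 2.** *Assume (H). There are constants $\gamma,d>0$ such that the following holds for every 2-connected graph $G$ with $k\ge2000$, for instances on $G$ with fixed injections and at most $n^d$ bits.*

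*(a) FEAS requires circuits of size at least $2^{\gamma k}/n^d$.*

*(b) For every $1\le s\le k/20$, FEAS with at most $s$ switched-off lines requires circuits of size at least $(k/s)^{\gamma s}/n^d$.*

*Proof.* Part (a) follows from Theorem 2 as in Corollary 1.

For (b), put $t:=\lfloor\log(k/(10s))\rfloor$, so that $t\ge\frac16\log(k/s)$. Take a Subset Sum instance with $st$ items, and split it into $s$ groups of $t$ items. Let $M:=k(A+1)$. For each group $j\in\{1,\dots,s\}$ and each of its subsets, create a new item equal to $M^j$ plus the sum of that subset. The new target is $W+\sum_jM^j$.

There are $s2^t\le k/10$ new items, and adding any of them in base $M$ produces no carries. Every solution therefore uses exactly one new item per group. So the new instance has a solution with at most $s$ items exactly when the old instance is solvable. Apply Theorem 2, and then (H) with $\mu=\Theta(st)$. ∎

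There are at most $(em/s)^s$ sets of at most $s$ lines. When $k=\Omega(m)$, part (b) matches this count up to polynomial factors and a constant factor in the exponent.
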